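# Sharp Sample-Size Thresholds for Kernelized Stein Discrepancy Tests with Multi-Modal Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests based on the kernelized Stein discrepancy (KSD) struggle to detect wrong mixing weights when the modes of the target are far apart. For a two-component Gaussian mixture with mode separation $L$, Liu, Duncan and Gandy (2023) proved that the test statistic keeps its null limit for sample sizes $n=o(e^{L^2/64})$. We determine the exact thresholds. Under their hypotheses, the null limit holds for every kernel if and only if $n=O(Le^{L^2/8})$, and for every bounded kernel if and only if $n=o(e^{L^2/4})$. For any finite number of components and any weights, we derive the limiting power of the bootstrap test, including the constant. Under an effective-rank condition, we also show that tuning a translation-invariant kernel cannot lower the order of the threshold, and that radial kernels lose a further factor $\sqrt d$ in dimension $d$.

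## 1 Introduction

A Stein discrepancy compares a candidate distribution $Q$ with a target $P$ by averaging, under $Q$, functions known to have mean zero under $P$ (Gorham and Mackey, 2015). If $P$ has a smooth positive density $p$, such functions are given by $\langle\nabla\log p,f\rangle+\nabla\cdot f$. Letting $f$ range over the unit ball of a reproducing kernel Hilbert space (RKHS) gives the *kernelized Stein discrepancy* (KSD). The resulting goodness-of-fit test needs neither the normalising constant of $p$ nor samples from $P$ (Liu et al., 2016; Chwialkowski et al., 2016).

Near an isolated mode, however, $\nabla\log p$ hardly depends on the weight of that mode (Wenliang and Kanagawa, 2020). Liu, Duncan and Gandy (2023, Theorem 3.4) quantified the effect on testing. They took $P$ to be a mixture of two unit Gaussians at distance $L$, and $Q$ to be one of its components. They showed that the KSD statistic behaves asymptotically as under the null if $n=o(e^{L^2/64})$. To our knowledge this is the best bound available. It leaves open when the test begins to work, what happens for other mixtures, and whether a better kernel would help.

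**Contributions.** We answer these three questions.

1. We replace the sufficient condition by necessary and sufficient ones (Theorem 3.3). The exponent $1/64$ becomes $1/8$ over the original class of kernels, and $1/4$ over bounded kernels.
2. For mixtures of any number of unit Gaussians, we show that the KSD is asymptotic to an explicit quadratic form in the weights, and we obtain the limiting power of the bootstrap test (Theorem 4.1).
3. We prove a lower bound on the sample size that is uniform over translation-invariant kernels of effective rank $o(n)$, in any dimension (Theorem 5.1).

**Outline.** Section 2 recalls the KSD test. Section 3 treats the bimodal example, Section 4 general mixtures, and Section 5 the choice of kernel. Related work and a discussion follow in Sections 6 and 7. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $s_p=\nabla\log p$ and $\gamma=\mathcal N(0,I_d)$. Densities are positive and continuously differentiable. Throughout, $Z\sim\gamma$, and a prime on a random variable denotes an independent copy. For a unit vector $\mathbf e$, we put $Y_{\mathbf e}=Z-(\mathbf e^\top Z)\mathbf e$. Limits are taken along a sequence of problems indexed by $\nu$, with $n=n_\nu\to\infty$, and we often drop the index. Constants $C$ do not depend on $\nu$.

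## 2 Kernelized Stein Discrepancy Test

Let $k$ be a non-zero positive semi-definite kernel on $\mathbb R^d$ whose first derivatives and mixed derivatives $\nabla_x\nabla_{x'}k$ are continuous. Its RKHS $\mathcal H$ is separable, consists of $C^1$ functions, and reproduces first derivatives (Steinwart and Christmann, 2008, Sec. 4.3). The Stein feature and Stein kernel are

$$\xi_P(x)=s_p(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d,\qquad u_P(x,x')=\langle\xi_P(x),\xi_P(x')\rangle .$$

The (squared) KSD is $\mathbb D(Q,P)=\mathbb E_{x,x'\sim Q}[u_P(x,x')]$. Given i.i.d. $x_1,\dots,x_n\sim Q$, the statistic and its bootstrap version are

$$\hat{\mathbb D}_P=\frac1{n(n-1)}\sum_{i\ne j}u_P(x_i,x_j),\qquad \hat{\mathbb D}^*_P=\frac1{n^2}\sum_{i\ne j}\epsilon_i\epsilon_ju_P(x_i,x_j).$$

The multipliers are independent of the data. Either $(\epsilon_i+1)_i\sim\mathrm{Mult}(n;1/n,\dots,1/n)$, or the $\epsilon_i$ are i.i.d. uniform signs.

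Let $\hat G$ be the conditional distribution function of $n\hat{\mathbb D}_P^*$ given the data, or its empirical version from $B_\nu\to\infty$ draws. The *KSD test* at level $\alpha\in(0,1)$ rejects when $\hat G(n\hat{\mathbb D}_P)\ge1-\alpha$. Its *power* is the probability of rejection.

Suppose that $\mathbb E_{x,x'\sim Q}[u_Q^2]<\infty$ and that *Stein's identity* holds, meaning $\mathbb E_{x\sim Q}\langle f,\xi_Q(x)\rangle=0$ for all $f\in\mathcal H^d$. The limit theorem for degenerate U-statistics (Serfling, 1980, Sec. 5.5.2) then gives

$$n\hat{\mathbb D}_Q\to_d W:=\sum_jc_j(N_j^2-1).\tag{1}$$

Here the $N_j$ are i.i.d. standard normal, and $c_1\ge c_2\ge\dots\ge 0$ are the eigenvalues of $u_Q$ under $Q$.

## 3 Sharp Limitations of the KSD Test

Fix $Q$ and $k$, and let the target vary. We ask when the statistic still has the null limit, that is, when

$$n_\nu\hat{\mathbb D}_{P_\nu}\to_d W.\tag{2}$$

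Write $\delta_\nu=s_{p_\nu}-s_q$, and let $F_\nu=\mathbb E_Q|\delta_\nu|^2$ be the Fisher divergence. The following criteria are proved in Appendix B.

**Proposition 3.1.** *Assume that $k,u_Q\in L^2(Q\otimes Q)$ and that Stein's identity holds.*

*(i) If $n_\nu F_\nu\to0$, then (2) holds.*

*(ii) If $\delta_\nu(x)^\top\delta_\nu(x')k(x,x')\to0$ in $L^2(Q\otimes Q)$, then (2) holds if and only if $n_\nu\mathbb D(Q,P_\nu)\to0$.*

**Remark 3.2.** Liu et al. (2023, Proposition 3.1) require $n_\nu F_\nu^{1/2}\to0$, so part (i) squares the permitted sample size. In the example below $F_\nu\asymp Le^{-L^2/8}$, so their criterion cannot give an exponent above $1/16$. The sharp thresholds come from part (ii).

Call $k$ *admissible* if $k,u_\gamma\in L^2(\gamma\otimes\gamma)$.

**Theorem 3.3.** *Fix $d$ and $w\in(0,1)$. Let $Q=\mathcal N(0,I_d)$ and $P_\nu=w\,\mathcal N(0,I_d)+(1-w)\,\mathcal N(\Delta_\nu,I_d)$, with $L_\nu=|\Delta_\nu|\to\infty$.*

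*(i) The limit (2) holds for every admissible kernel if and only if*
$$n_\nu=O\big(L_\nu e^{L_\nu^2/8}\big).$$

*(ii) The limit (2) holds for every bounded admissible kernel if and only if*
$$n_\nu=o\big(e^{L_\nu^2/4}\big).$$

The proof is in Appendix C.

**Remark 3.4.** Liu et al. (2023) assume that $k$ is integrable and that $\nabla_xk$, $\nabla_{x'}k$ and $u_Q$ are square-integrable. Such kernels are admissible by the Gaussian Poincaré inequality. The kernel we construct for necessity in (i) also meets their assumptions. Part (i) is therefore the optimal form of their theorem. The endpoint $w=0$ must be excluded, because the score difference is then the constant $\Delta_\nu$.

**Remark 3.5.** The first threshold is the order of the sample size at which an observation first falls beyond the midpoint of the two modes. By part (ii), a bounded kernel remains blind until exponentially many observations have done so.

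## 4 Exact Power against Multi-Modal Alternatives

Fix $M\ge2$ and a probability vector $w$ with positive entries. Consider

$$P_\nu=\sum_{a=1}^Mw_a\,\mathcal N(\mu_a,I_d),\qquad Q_\nu=\sum_{a=1}^Mv_a\,\mathcal N(\mu_a,I_d).\tag{3}$$

The means and the probability vector $v$ may depend on $\nu$, and entries of $v$ may vanish. Put $L_{ab}=|\mu_a-\mu_b|$. Our only geometric assumption is that $L_{\min}=\min_{a\ne b}L_{ab}\to\infty$. Define

$$\mathcal E_\nu=\sum_{a<b}w_aw_b\Big(\frac{v_a}{w_a}-\frac{v_b}{w_b}\Big)^2e^{-L_{ab}^2/4}.$$

In the setting of Theorem 3.3, $\mathcal E_\nu=\frac{1-w}{w}e^{-L^2/4}$.

Call $k(x,x')=\psi(x-x')$ *standard* if $\psi$ is radial and $C^2$, satisfies $\psi(0)=1$, and vanishes at infinity. The Gaussian (RBF) and inverse multiquadric (IMQ) kernels are standard. Set

$$\kappa=\mathbb E\,\psi(Y_{\mathbf e}-Y'_{\mathbf e}).$$

This does not depend on $\mathbf e$, is positive by Bochner's theorem, and equals $1$ if $d=1$. From now on, except in Appendix B, $c_j$ and $W$ refer to (1) with $Q=\gamma$.

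**Theorem 4.1.** *Fix $d$ and a standard kernel, and consider (3).*

*(i) The discrepancy satisfies*
$$\mathbb D(Q_\nu,P_\nu)=\Big(\frac{\pi\kappa}2+o(1)\Big)\mathcal E_\nu .$$

*(ii) Suppose that $v\to\bar v$ and $n_\nu\mathcal E_\nu\to\tau\in[0,\infty)$. Let $W_{\bar v}=\sum_a\bar v_aW^{(a)}$, where the $W^{(a)}$ are independent copies of $W$, and let $t_\alpha$ be its $(1-\alpha)$-quantile. Then*
$$n_\nu\hat{\mathbb D}_{P_\nu}\to_dW_{\bar v}+\frac{\pi\kappa\tau}2,\qquad \text{power}\to\Pr\Big(W_{\bar v}>t_\alpha-\frac{\pi\kappa\tau}2\Big).$$
*The limiting power equals $\alpha$ if and only if $\tau=0$.*

*(iii) If $n_\nu\mathcal E_\nu\to\infty$, the power tends to $1$.*

The proof is in Appendix D. Taking $v=w$ shows that the test has asymptotic level $\alpha$ along the sequence.

### 4.1 Understanding the Threshold

The KSD is the squared norm of $\int q(x)(s_p-s_q)(x)k(x,\cdot)\,dx$. For two modes, the vector field $q(s_p-s_q)$ concentrates in a thin slab halfway between them, and its mass is of order $e^{-L^2/8}$. The KSD is quadratic in this mass, which explains the exponent $1/4$.

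The sampling noise comes from the modes, so it is asymptotically orthogonal to this signal. The limit in (ii) is therefore a shift of $W_{\bar v}$ rather than a non-central quadratic form. Since $W_{\bar v}\ge-\sum_jc_j>-\infty$, the limiting power reaches exactly $1$ at a finite value of $\tau$.

As an illustration, take two modes with $d=1$, $w=(1/2,1/2)$, $v=(1,0)$ and $n=1000$. The shift $\frac\pi2ne^{-L^2/4}$ is about $29$, $3.0$ and $0.19$ at $L=4,5,6$. This agrees with the loss of power from $L=6$ onwards reported by Liu et al. (2023, Figure 1). By comparison, $e^{L^2/64}$ reaches $1000$ only at $L\approx21$.

### 4.2 The Hardest Weights to Detect

Let $L_*$ be the length of the longest edge in a minimum spanning tree of the means. Then

$$\inf_{v\ne w}\ \mathcal E_\nu/\|v-w\|_1^2\asymp e^{-L_*^2/4}.$$

For the lower bound, the range of the ratios $v_a/w_a$ is at least $\|v-w\|_1$. The ratios therefore differ by at least $\|v-w\|_1/(M-1)$ across some tree edge. For the upper bound, delete the longest edge. This leaves two groups at distance at least $L_*$, and we take $v$ to be $w$ conditioned on one group.

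Detecting every weight error of a fixed small size thus takes of order $e^{L_*^2/4}$ observations.

## 5 Choosing the Kernel

We now let the dimension and the kernel depend on $\nu$. The kernel is non-random, but may be chosen with full knowledge of $P_\nu$ and $Q_\nu$. Define its *effective rank* by $R(k)=(\sum_jc_j)^2/\sum_jc_j^2$.

**Theorem 5.1.** *Consider (3) in arbitrary dimensions $d=d_\nu$.*

*(i) Let $k_\nu(x,x')=\psi_\nu(x-x')$, with $\psi_\nu\in C^2$ and $R(k_\nu)=o(n_\nu)$. The power tends to $\alpha$ if $n_\nu\mathcal E_\nu\to0$. If the $\psi_\nu$ are radial, it suffices that $n_\nu\mathcal E_\nu=o(\sqrt{d_\nu})$.*

*(ii) The kernel $\psi(z)=e^{-|z|^2/(2d)}$ has $R(k)=O(d)$. For $M=2$, its power tends to $1$ if $n_\nu\mathcal E_\nu/\sqrt{d_\nu}\to\infty$.*

For two modes and fixed wrong weights, the threshold over these radial kernels is therefore of order $\sqrt d\,e^{L^2/4}$, as long as $d=o(n)$.

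**Remark 5.2.** The rank condition is used only for the Gaussian and bootstrap approximations. For fixed $d$ and a standard $\psi$, the kernel $\psi(\cdot/h)$ has $R\le C\max(1,h^{-d})$. Part (i) thus covers every bandwidth sequence with $nh^d\to\infty$.

The theorem and the remark are proved in Appendix E. The next result, proved in Appendix F, allows the bandwidth to be computed from the test sample.

**Proposition 5.3.** *Let $\psi_\lambda(z)$ be $e^{-|z|^2/\lambda}$ or $(1+|z|^2/\lambda)^{-1/2}$. Suppose the test uses a data-dependent $\hat\lambda$ that converges in probability to a constant $\lambda_0\in(0,\infty)$. Then Theorem 4.1(ii) and (iii) hold, with the limits associated with $\psi_{\lambda_0}$.*

When $Q=\gamma$, this applies to the median heuristic $\hat\lambda=\operatorname{median}_{i<j}|x_i-x_j|^2$, by the law of large numbers for U-statistics.

## 6 Related Work

**Blindness of score-based discrepancies.** The problem, the asymptotic regime and the comparison with the null statistic are due to Liu et al. (2023). The phenomenon is also discussed by Gorham et al. (2019), Wenliang and Kanagawa (2020), Kanagawa et al. (2022) and Liu and Briol (2024). Bénard et al. (2023) study the KSD-optimal weights for compactly supported candidate components, which put no mass between the modes. Koehler et al. (2022) and Lütke Schwienhorst et al. (2026) analyse the related inefficiency of score matching through isoperimetry.

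**Asymptotics of kernel tests.** Hagrass et al. (2024) study separation rates for a fixed target. Gogolashvili (2026) studies the Hilbert–Schmidt scale of KSD estimation, which is also our noise scale. Lemma A.4 adapts known tools, and we claim no novelty for its method. It combines Lindeberg replacement (Chatterjee, 2006), applied to KSD by Huang et al. (2023), with the two-copy argument of Hoeffding (1952). For bootstrap consistency with fixed kernels see Hušková and Janssen (1993), and for kernels depending on $n$ see arXiv:2612.39910.

**Metastability.** Reducing a multi-well problem to a weighted graph by localising at saddles is familiar from the Eyring–Kramers law (Bovier et al., 2004). The pairs retained in Appendix D form a relaxed version of the relative neighbourhood graph of Toussaint (1980).

## 7 Discussion and Conclusion

With standard kernels, the KSD test detects wrong weights in a separated Gaussian mixture at sample sizes of order $1/\mathcal E_\nu$, and not earlier. Tuning within the class of Theorem 5.1 does not improve this order. This supports modifying the test itself, for instance by the perturbations of Liu et al. (2023).

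### 7.1 Limitations and Future Work

Our results are asymptotic. The mixture results concern Gaussian components with identity covariance, with $M$ and $w$ fixed. Unequal covariances or heavier tails would need a different saddle analysis. We have not analysed aggregated, finite-set or perturbed Stein tests.

## A Auxiliary Results

### A.1 A Norm for Stein Features

For a random element $\eta$ of a separable Hilbert space, put $\|\eta\|_\star=(\mathbb E\langle\eta,\eta'\rangle^2)^{1/4}$. By Cauchy–Schwarz, $\|\eta\|_\star^2\le\mathbb E\|\eta\|^2$.

**Lemma A.1.**

*(a) If $\eta,\zeta$ are independent, then $\mathbb E\langle\eta,\zeta\rangle^2\le\|\eta\|_\star^2\|\zeta\|_\star^2$. This includes constant $\zeta$.*

*(b) The functional $\|\cdot\|_\star$ satisfies the triangle inequality and does not increase under orthogonal projections.*

*(c) If $\mathbb E\langle f,\eta\rangle^2\le\mathbb E\langle f,\zeta\rangle^2$ for all $f$, then $\|\eta\|_\star\le\|\zeta\|_\star$.*

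*(d) If $\|\eta\|_\star<\infty$, there is a mean $m$ with $\langle f,m\rangle=\mathbb E\langle f,\eta\rangle$ for all $f$. It satisfies $\|m\|^2=\mathbb E\langle\eta,\eta'\rangle$ and $\|\eta-m\|_\star\le\|\eta\|_\star$.*

*Proof.* For bounded elements, let $\Sigma_\eta=\mathbb E[\eta\otimes\eta]$. Then $\|\eta\|_\star^2=\|\Sigma_\eta\|_{\rm HS}$, and $\mathbb E\langle\eta,\zeta\rangle^2=\langle\Sigma_\eta,\Sigma_\zeta\rangle_{\rm HS}$ under independence. This gives (a) and the claim about projections. Both extend to general elements by applying them to $\eta\mathbf 1\{\|\eta\|\le j\}$ and $\zeta\mathbf 1\{\|\zeta\|\le j\}$, and using monotone convergence.

For the triangle inequality, expand $\langle\eta+\zeta,\eta'+\zeta'\rangle$ and bound the four terms in $L^2$ by (a).

For (c), take all four variables independent and condition twice:
$$\mathbb E\langle\eta,\eta'\rangle^2\le\mathbb E\langle\zeta,\eta'\rangle^2\le\mathbb E\langle\zeta,\zeta'\rangle^2.$$

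Part (d) follows from (a), the Riesz theorem, Fubini's theorem and (c). ∎

### A.2 Gaussian Inequalities

For a unit vector $\mathbf e$, let $\mathcal A_{\mathbf e}f(z)=\partial_{\mathbf e}f(z)-(\mathbf e^\top z)f(z)$. Write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm.

**Lemma A.2.** *Let $f\in C^1$ with $f,\mathcal A_{\mathbf e}f\in L^2(\gamma)$.*

*(a) If $g\in C^1$ and $g,\partial_{\mathbf e}g\in L^2(\gamma)$, then $\mathbb E_\gamma[g\mathcal A_{\mathbf e}f]=-\mathbb E_\gamma[f\partial_{\mathbf e}g]$.*

*(b) We have $\|f\|_\gamma^2+\|\partial_{\mathbf e}f\|_\gamma^2\le\|\mathcal A_{\mathbf e}f\|_\gamma^2$. Hence $\|(\mathbf e^\top z)f\|_\gamma\le2\|\mathcal A_{\mathbf e}f\|_\gamma$.*

*(c) For every $s\in\mathbb R$, $\ \mathbb Ef(s\mathbf e+Y_{\mathbf e})^2\le\sqrt{2\pi}\,e^{s^2/2}\|\mathcal A_{\mathbf e}f\|_\gamma^2$.*

*Proof.* For compactly supported $f$, integration by parts gives (a), and gives the first claim of (b) with equality. In general, take smooth cutoffs $\chi_j\uparrow1$ with $\sup|\nabla\chi_j|\to0$. Then $\chi_jf\to f$ and $\mathcal A_{\mathbf e}(\chi_jf)\to\mathcal A_{\mathbf e}f$ in $L^2(\gamma)$. This proves (a), and Fatou's lemma proves (b).

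For (c), let $\phi$ be the standard normal density on $\mathbb R$. For $y\perp\mathbf e$, put $H(s)=f(s\mathbf e+y)^2\phi(s)$. Its derivative is $f\,(\partial_{\mathbf e}f+\mathcal A_{\mathbf e}f)\phi$. For almost every $y$, both $H$ and its derivative are integrable, so $H(s)\le\frac12\int|dH/ds|$. Averaging over $y=Y_{\mathbf e}$ gives
$$\phi(s)\,\mathbb Ef(s\mathbf e+Y_{\mathbf e})^2\le\tfrac12\|f\|_\gamma\big(\|\partial_{\mathbf e}f\|_\gamma+\|\mathcal A_{\mathbf e}f\|_\gamma\big)\le\|\mathcal A_{\mathbf e}f\|_\gamma^2.\qquad∎$$

Now let $k$ be admissible and $f\in\mathcal H$. By Lemma A.1(a), both $f(Z)=\langle f,k(Z,\cdot)\rangle$ and $\mathcal A_{\mathbf e}f(Z)=\langle\mathbf ef,\xi_\gamma(Z)\rangle$ are square-integrable. Lemma A.2(a) with $g=1$ gives Stein's identity for $\gamma$. Lemmas A.2(b) and A.1(b,c) give

$$\|k(Z,\cdot)\|_\star\le\|\xi_\gamma(Z)\|_\star,\qquad\|(\mathbf e^\top Z)k(Z,\cdot)\|_\star\le2\|\xi_\gamma(Z)\|_\star.\tag{4}$$

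### A.3 The Statistic and Its Bootstrap

Let $X\sim Q$ and $\xi=\xi_P(X)$, and assume $\|\xi\|_\star<\infty$. Write $m$ for the mean of $\xi$, and set
$$\bar\xi=\xi-m,\qquad\sigma=\|\bar\xi\|_\star^2,\qquad\mathbb D=\mathbb D(Q,P)=\|m\|^2,\qquad V(\eta)=\frac1n\sum_{i\ne j}\langle\eta_i,\eta_j\rangle.$$

The statistic $T=n\hat{\mathbb D}_P$ has the orthogonal decomposition

$$T=n\mathbb D+2\sum_i\langle m,\bar\xi_i\rangle+\frac n{n-1}V(\bar\xi).\tag{5}$$

The last two terms are centred, with variances at most $4n\mathbb D\sigma$ and $4\sigma^2$.

With $S=\sum_i\epsilon_i$, the bootstrap statistic $T^*=n\hat{\mathbb D}_P^*$ equals
$$V(\epsilon\bar\xi)+\frac2n\sum_i\epsilon_i(S-\epsilon_i)\langle m,\bar\xi_i\rangle+\frac{\mathbb D}n\Big(S^2-\sum_i\epsilon_i^2\Big).$$
In both schemes, each moment of $\epsilon_i$ is bounded in $n$, $\mathbb ES^2\le n$, and $\mathbb E[\epsilon_i^2(S-\epsilon_i)^2]\le Cn$. (In the multinomial scheme $S=0$.) Hence

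$$\mathbb E|T^*-V(\epsilon\bar\xi)|\le C(\sqrt{\mathbb D\sigma}+\mathbb D),\qquad\mathbb E|T^*|\le C(\sigma+\mathbb D).\tag{6}$$

In the next two lemmas, all objects may depend on $\nu$.

**Lemma A.3.** *If $n\mathbb D/\sigma\to\infty$, the power tends to $1$.*

*Proof.* By (5), $T/(n\mathbb D)\to1$ in probability. By (6), $\mathbb E[1-\hat G(n\mathbb D/2)]=\Pr(T^*>n\mathbb D/2)\to0$. ∎

**Lemma A.4.** *Suppose that $\sigma>0$, $\mathbb D=o(\sigma)$ and $K:=\mathbb E\|\bar\xi\|^4/\sigma^2=o(n)$. Let $\Xi$ be centred Gaussian with the covariance $\Sigma$ of $\xi$, and put $W_\nu=\|\Xi\|^2-\mathbb E\|\Xi\|^2$. Then $W_\nu/\sigma$ is tight. If it converges in law along a subsequence, with limiting distribution function $G$, then $G$ is continuous, and along that subsequence*
$$V(\bar\xi)/\sigma\to_dG,\qquad\sup_t|\hat G(\sigma t)-G(t)|\to0\ \text{ in probability.}$$

*Proof.* Rescale so that $\sigma=\|\Sigma\|_{\rm HS}=1$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. Then $W_\nu$ has variance $2$, which gives tightness. Its characteristic function has modulus
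$$\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+4t^2)^{-1/4}.$$
Any limit inherits this bound and so has no atoms.

*Reduction to independent multipliers.* By (6), we may replace $T^*$ by $V(\epsilon\bar\xi)$. In the multinomial scheme, generate $\epsilon_i+1$ as the counts of the first $n$ terms of an i.i.d. uniform sequence on $\{1,\dots,n\}$. Generate $\tilde\epsilon_i+1$ from the first $N$ terms, where $N\sim\mathrm{Poisson}(n)$ is independent.

The $\tilde\epsilon_i$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb E|\epsilon_1-\tilde\epsilon_1|=\mathbb E|N-n|/n\to0$. Eighth moments are bounded, so this convergence also holds in $L^4$. Therefore
$$\mathbb E\big(V(\epsilon\bar\xi)-V(\tilde\epsilon\bar\xi)\big)^2\le2\,\mathbb E(\epsilon_1\epsilon_2-\tilde\epsilon_1\tilde\epsilon_2)^2\to0.$$
We may thus assume that the multipliers are i.i.d.

*Gaussian replacement.* Take two independent sets of multipliers. The pair $(\epsilon_i\bar\xi_i,\epsilon_i'\bar\xi_i)$ has the same mean and covariance as $(\Xi_i,\Xi_i')$. We replace the pairs one at a time in $\mathbb E\Phi(V(\epsilon\bar\xi),V(\epsilon'\bar\xi))$, where $\Phi\in C_b^3(\mathbb R^2)$.

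Each argument of $\Phi$ depends on its $i$th input $\eta_i$ only through the additive term $2H_i/n$, where $H_i=\sum_{j\ne i}\langle\eta_i,\eta_j\rangle$. This term is linear in $\eta_i$, so the Taylor terms of orders up to two have matching expectations.

The inputs to each argument are independent and centred, have covariance $\Sigma$, and satisfy $\mathbb E\|\eta_j\|^4\le CK$. Conditioning on $\eta_i$ and using $\|\Sigma\|_{\rm op}\le1$, we get
$$\mathbb EH_i^2\le n,\qquad\mathbb EH_i^4\le3n^2\,\mathbb E\|\eta_i\|^4+CnK^2\le Cn^2K.$$
By Cauchy–Schwarz, $\mathbb E|H_i|^3\le Cn^{3/2}K^{1/2}$. The total replacement error is at most $C\sqrt{K/n}\to0$. The same argument compares $V(\bar\xi)$ with $V(\Xi)$.

*Conclusion.* We have
$$V(\Xi)=\Big(\big\|n^{-1/2}\textstyle\sum_i\Xi_i\big\|^2-\operatorname{tr}\Sigma\Big)-\frac1n\sum_i\big(\|\Xi_i\|^2-\operatorname{tr}\Sigma\big).$$
The first term has the law of $W_\nu$, and the second has variance $2/n$. So $V(\bar\xi)\to_dG$, and two bootstrap replicates converge jointly to $G\otimes G$.

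For $\varphi\in C_b^3(\mathbb R)$, the variable $\mathbb E[\varphi(T^*)\mid\text{data}]$ therefore has mean tending to $\int\varphi\,dG$ and variance tending to $0$. As $G$ is continuous, $\hat G(t)\to G(t)$ in probability for each $t$. This is unaffected by using $B_\nu\to\infty$ draws. Monotonicity makes the convergence uniform. ∎

### A.4 Gaussian Mixtures

Consider (3). Let $\phi_a$ be the density of the $a$th component, and put
$$\rho_a=\frac{w_a\phi_a}p,\qquad r_a=\frac{v_a}{w_a},\qquad\mathbf e_{ab}=\frac{\mu_b-\mu_a}{L_{ab}},\qquad o_{ab}=\frac{\mu_a+\mu_b}2.$$
Write $X=\mu_A+Z$, with the label $A\sim v$ independent of $Z$. Then
$$s_p(X)=-Z+\delta^0,\qquad \delta^0=\sum_{b\ne A}L_{Ab}\,\rho_b(X)\,\mathbf e_{Ab}.$$
Accordingly, $\xi=\xi^0+\delta^0k(X,\cdot)$, where $\xi^0=-Zk(X,\cdot)+\nabla_xk(X,\cdot)$.

With $L=L_{ab}$ and $s=\mathbf e_{ab}^\top z$, we have $\rho_b(\mu_a+z)\le\min\{1,(w_b/w_a)e^{Ls-L^2/2}\}$. It follows that

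$$L\rho_b(\mu_a+z)\le CLe^{-L^2/4}+L\mathbf 1\{s>L/4\}\le C\min\Big\{1+|s|,\frac{1+s^2}L\Big\}.\tag{7}$$

For each pair $a<b$, let $t$ be independent of $Z$, with probability density
$$\frac1{2\pi\cosh\big((t-\log(w_a/w_b))/2\big)}.$$
Define
$$X_{ab}=o_{ab}+\frac t{L_{ab}}\mathbf e_{ab}+Y_{\mathbf e_{ab}},\qquad\omega_{ab}=e^{-t^2/(2L_{ab}^2)}(\rho_a+\rho_b)(X_{ab})\in[0,1].$$
Finally, let $\theta_{ab}=(r_a-r_b)\sqrt{w_aw_b}\,e^{-L_{ab}^2/8}$, so that $\mathcal E=\sum_{a<b}\theta_{ab}^2$.

**Lemma A.5.** *Suppose that $k$ is translation-invariant, or that $k$ is bounded and admissible in the setting of Theorem 3.3. Then*
$$m=\sqrt{\frac\pi2}\sum_{a<b}\theta_{ab}\,\mathbf e_{ab}\,h_{ab},\qquad h_{ab}=\mathbb E[\omega_{ab}\,k(X_{ab},\cdot)].\tag{8}$$
*In particular, $\mathbb D\le\frac\pi2\binom M2\,\mathcal E\,\sup_xk(x,x)$.*

*Proof.* Stein's identity for each component of $Q$ shows that $\xi^0$ has mean zero. Thus $m=\int J(x)k(x,\cdot)\,dx$, where
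$$J=\sum_{a,b}v_a\phi_a\rho_b(\mu_b-\mu_a)=\sum_{a<b}(r_a-r_b)\,w_aw_b\frac{\phi_a\phi_b}p\,L_{ab}\mathbf e_{ab}.$$
Fix a pair and write $x=o+(t/L)\mathbf e+y$ with $y\perp\mathbf e$, so that $L\,dx=dt\,dy$. Let $\phi_\perp$ be the standard Gaussian density on $\mathbf e^\perp$. Then
$$\phi_a(x)=(2\pi)^{-1/2}e^{-L^2/8-t/2-t^2/(2L^2)}\phi_\perp(y),\qquad\phi_b(x)=e^t\phi_a(x).\tag{9}$$
Since $1/p=(\rho_a+\rho_b)/(w_a\phi_a+w_b\phi_b)$, we obtain
$$w_aw_b\frac{\phi_a\phi_b}pL\,dx=\frac{\sqrt{w_aw_b}\,e^{-L^2/8}}{\sqrt{2\pi}}\cdot\frac{e^{-t^2/(2L^2)}(\rho_a+\rho_b)}{2\cosh\big((t-\log(w_a/w_b))/2\big)}\,\phi_\perp(y)\,dt\,dy.$$
This is (8). The bound on $\mathbb D$ follows by Cauchy–Schwarz. ∎

For $k=\psi(x-x')$, the translations $U_yf=f(\cdot-y)$ are unitary, and $\xi^0=U_{\mu_A}\xi_\gamma(Z)$. The covariance $\Sigma_0$ of $\xi_\gamma(Z)$ has the same non-zero eigenvalues $c_j$ as $u_\gamma$. Put
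$$\sigma_0=\Big(\sum_jc_j^2\Big)^{1/2}=\|\xi_\gamma(Z)\|_\star^2,\qquad c_*=\sup\big\{\|\mathcal A_{\mathbf e}f\|_\gamma^2:|\mathbf e|=1,\ \|f\|_{\mathcal H}\le1\big\}.$$
By (4), $\sigma_0>0$.

**Lemma A.6.** *Let $k=\psi(x-x')$. The following hold with constants depending only on $M$ and $w$.*

*(a) $\mathbb D\le2M^2c_*\mathcal E$ and $c_*\le\sigma_0$. If $\psi$ is radial, then $c_*\le\sigma_0/\sqrt d$.*

*(b) $\sigma\ge\sigma_0/(2\sqrt M)$ whenever $L_{\min}\ge C$.*

*(c) $\mathbb E\|\bar\xi\|^4\le C(\sum_jc_j)^2$.*

*Proof.* (a) Let $\|f\|_{\mathcal H}\le1$. Condition on $t$ and apply Lemma A.2(c) to $f(o_{ab}+\cdot)$, which has the same RKHS norm. This gives
$$\langle f,h_{ab}\rangle^2\le\mathbb E\big[e^{-t^2/L_{ab}^2}f(X_{ab})^2\big]\le\sqrt{2\pi}\,c_*.$$
By (8), $\mathbb D\le\frac\pi2\sqrt{2\pi}\binom M2c_*\mathcal E\le2M^2c_*\mathcal E$.

Next, $\|\mathcal A_{\mathbf e}f\|_\gamma^2=\langle\mathbf ef,\Sigma_0\,\mathbf ef\rangle\le c_1\le\sigma_0$. If $\psi$ is radial, rotations are unitary on $\mathcal H$. Each of the $d$ diagonal blocks of $\Sigma_0$ then has operator norm $c_*$, so $\sigma_0^2\ge dc_*^2$.

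(b) Restricting to the event $A=A'$ gives $\|\xi^0\|_\star^4\ge\sigma_0^2\sum_av_a^2\ge\sigma_0^2/M$. By Lemma A.1 and (7),
$$\|\bar\xi-\xi^0\|_\star\le\|\delta^0k(X,\cdot)\|_\star\le\frac C{L_{\min}}\sup_{\mathbf e}\big\|(1+(\mathbf e^\top Z)^2)k(Z,\cdot)\big\|_\star.$$
The function $(1+s^2)^2\phi(s)$ is at most a universal constant times the $\mathcal N(0,2)$ density. The fourth power of the last norm is therefore at most $C\,\mathbb E\psi(\tilde Z-\tilde Z')^2$, where $\tilde Z\sim\mathcal N(0,I_d+\mathbf e\mathbf e^\top)$.

The function $\psi^2$ is positive semi-definite, so it has a spectral measure $\Lambda\ge0$. Hence
$$\mathbb E\psi(\tilde Z-\tilde Z')^2=\int e^{-|y|^2-(\mathbf e^\top y)^2}\Lambda(dy)\le\int e^{-|y|^2}\Lambda(dy)=\mathbb E\psi(Z-Z')^2\le\sigma_0^2,$$
where the last step is (4). Thus $\|\bar\xi-\xi^0\|_\star\le C\sigma_0^{1/2}/L_{\min}$, and the triangle inequality gives (b).

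(c) Let $\beta=-\sum_\ell\partial_\ell^2\psi(0)\ge0$. Since $\nabla\psi(0)=0$,
$$\|\xi\|^2=\psi(0)|s_p(X)|^2+\beta,\qquad\sum_jc_j=\psi(0)d+\beta.$$
By (7), $\mathbb E|s_p(X)|^4\le Cd^2$. Finally, $\mathbb E\|\bar\xi\|^4\le16\,\mathbb E\|\xi\|^4$. ∎

## B Proof of Proposition 3.1

(i) Let $b(x,x')\in\mathbb R^d$ have coordinates $\langle k(x,\cdot),\xi_{Q,\ell}(x')\rangle$. Lemma A.1 gives $\mathbb E|b|^2<\infty$, and Stein's identity gives $\mathbb E_{x'\sim Q}\,b(x,x')=0$. Expanding the Stein kernel,
$$n\hat{\mathbb D}_{P_\nu}-n\hat{\mathbb D}_Q=\frac1{n-1}\sum_{i\ne j}\delta_\nu(x_i)^\top\delta_\nu(x_j)k(x_i,x_j)+\frac2{n-1}\sum_i\delta_\nu(x_i)^\top\sum_{j\ne i}b(x_i,x_j).$$
The last inner sum has second moment $(n-1)\mathbb E|b|^2$. By Cauchy–Schwarz, the right-hand side has $L^1$ norm at most $C(nF_\nu+\sqrt{nF_\nu})\to0$. Now (2) follows from (1).

(ii) Put $\zeta=\delta_\nu(X)k(X,\cdot)$. The hypothesis says that $\|\zeta\|_\star\to0$. Since $\xi=\xi_Q(X)+\zeta$, the mean of $\zeta$ is $m$, and $\|\bar\xi-\xi_Q(X)\|_\star\le\|\zeta\|_\star$. In particular $\sigma$ is bounded. By Lemma A.1(a),
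$$\mathbb E\big(V(\bar\xi)-V(\xi_Q)\big)^2\le2\|\zeta\|_\star^2\big(\|\bar\xi\|_\star+\|\xi_Q(X)\|_\star\big)^2\to0.$$
So $V(\bar\xi)\to_dW$. If $n\mathbb D\to0$, then (5) gives (2).

Otherwise, $n\mathbb D\to\tau\in(0,\infty]$ along a subsequence. If $\tau=\infty$, then (5) shows that $T\to\infty$ in probability. If $\tau<\infty$, then $T$ is bounded in $L^2$, so any weak limit has mean $\tau\ne0=\mathbb EW$. In both cases (2) fails. ∎

## C Proof of Theorem 3.3

Let $k$ be admissible. By (7), $\delta_\nu\to0$ pointwise and $|\delta_\nu(z)|\le C(1+\sum_\ell|z_\ell|)$. By (4) and the triangle inequality,
$$\Big\|\Big(1+\sum_\ell|Z_\ell|\Big)k(Z,\cdot)\Big\|_\star<\infty.$$
Dominated convergence now verifies the hypothesis of Proposition 3.1(ii). It remains to decide when $n\mathbb D\to0$.

Put $\mathbf e=\Delta_\nu/L$, $t=\Delta_\nu^\top x-L^2/2$ and $y=x-(\mathbf e^\top x)\mathbf e$. Then $\delta_\nu=\nabla g_\nu=|\delta_\nu|\mathbf e$, where
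$$g_\nu(x)=\log\Big(1+\frac{1-w}we^t\Big),\qquad|\delta_\nu(x)|=\frac{L(1-w)e^t}{w+(1-w)e^t}.$$
By (9), the density of $t$ under $\gamma$ is
$$\frac{e^{-L^2/8}}{L\sqrt{2\pi}}\,e^{-t/2-t^2/(2L^2)}.\tag{10}$$
Both $g_\nu^2$ and $|\delta_\nu|^2/L^2$ are fixed functions of $t$ that are integrable against $e^{-t/2}\,dt$. Hence $\|g_\nu\|_\gamma^2\le Ce^{-L^2/8}/L$, and $F_\nu\asymp Le^{-L^2/8}$ as stated in Remark 3.2.

**Sufficiency in (i).** For $f\in\mathcal H^d$, Lemma A.2(a) applied to each coordinate gives
$$\langle f,m\rangle=\mathbb E[f(Z)^\top\nabla g_\nu(Z)]=-\mathbb E[g_\nu(Z)\langle f,\xi_\gamma(Z)\rangle].$$
Put $\tilde g_\nu=L^{1/2}e^{L^2/16}g_\nu$. Applying the identity twice,
$$Le^{L^2/8}\,\mathbb D=\mathbb E[\tilde g_\nu(Z)\,u_\gamma(Z,Z')\,\tilde g_\nu(Z')].$$
The functions $\tilde g_\nu$ are bounded in $L^2(\gamma)$. They tend to zero uniformly on compact sets, because $g_\nu(x)\le Ce^{L|x|-L^2/2}$. So $\tilde g_\nu\otimes\tilde g_\nu\to0$ weakly in $L^2(\gamma\otimes\gamma)$.

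As $u_\gamma$ belongs to this space, $\mathbb D=o(e^{-L^2/8}/L)$. Thus $n=O(Le^{L^2/8})$ implies $n\mathbb D\to0$.

**Necessity in (i).** Suppose $n/(Le^{L^2/8})$ is unbounded. Choose a subsequence $\nu_j$ along which this ratio is at least $8^j$ and $L\ge4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Using the $L,t,y$ of problem $\nu_j$, define
$$f_j(x)=2^{-j}L^{-1/2}e^{L^2/16}\chi(t)\chi(|y|^2).$$
By (10), the support of $f_j$ has $\gamma$-measure at most $Ce^{-L^2/8}/L$. On this support, $|x|\le CL$ and $|\nabla(\chi(t)\chi(|y|^2))|\le CL$. Therefore
$$\|(1+|x|)f_j\|_\gamma+\|\nabla f_j\|_\gamma\le C2^{-j}.$$
The supports escape to infinity. So $f=\sum_jf_j$ is smooth and non-negative, and both $(1+|x|)f$ and $\nabla f$ lie in $L^2(\gamma)$. The kernel
$$k(x,x')=e^{-|x-x'|^2/2}+f(x)f(x')$$
is therefore admissible and has square-integrable gradients.

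The set $\{|t|\le1,|y|\le1\}$ has $\gamma$-measure at least $e^{-L^2/8}/(CL)$, and $|\delta_{\nu_j}|\ge L/C$ on it. Since $\delta_{\nu_j}$ has constant direction,
$$\mathbb D=\mathbb E[\delta_{\nu_j}(Z)^\top\delta_{\nu_j}(Z')k(Z,Z')]\ge\big(\mathbb E_\gamma[|\delta_{\nu_j}|f_j]\big)^2\ge\frac{4^{-j}e^{-L^2/8}}{CL}.$$
Hence $n\mathbb D\ge2^j/C$ along the subsequence, and (2) fails.

**Part (ii).** For a bounded admissible kernel, Lemma A.5 gives $\mathbb D\le Ce^{-L^2/4}$, which proves sufficiency. For any standard kernel, Theorem 4.1(i), proved independently below, gives $\mathbb D\sim\frac{\pi\kappa(1-w)}{2w}e^{-L^2/4}$. This proves necessity. ∎

## D Proof of Theorem 4.1

Call a pair $a<b$ *exposed* if
$$\max(L_{ac},L_{bc})^2>L_{ab}^2-L_{\min}^2/2\quad\text{for every }c\notin\{a,b\}.$$
It suffices to prove each claim along some further subsequence of any given subsequence. We may therefore assume that the set of exposed pairs is constant and that all the $\mathbf e_{ab}$ converge. By Lemma A.6(b,c), we may also assume that $\sigma$ converges to a limit in $(0,\infty)$.

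We will use that
$$\langle U_yf,g\rangle\to0\quad\text{as }|y|\to\infty,\text{ for all }f,g\in\mathcal H.\tag{11}$$
For kernel sections this holds because $\psi$ vanishes at infinity. It extends to $\mathcal H$ by linearity and density.

### D.1 Localising the Discrepancy

*Non-exposed pairs are negligible.* Suppose $c$ violates the condition for $a<b$. Since $(r_a-r_b)^2\le2(r_a-r_c)^2+2(r_c-r_b)^2$,
$$\theta_{ab}^2\le Ce^{-L_{\min}^2/8}(\theta_{ac}^2+\theta_{cb}^2)=o(\mathcal E).\tag{12}$$

*Exposed midpoints are isolated.* Fix an exposed pair, and abbreviate $o=o_{ab}$, $L=L_{ab}$, $\mathbf e=\mathbf e_{ab}$. Put
$$\Gamma_c=|\mu_c-o|^2-L^2/4=\tfrac12(L_{ac}^2+L_{bc}^2-L^2),\qquad D_c=\min(L_{ac},L_{bc}).$$
Then $\Gamma_a=\Gamma_b=0$. For every other $c$,
$$\Gamma_c\ge\tfrac12\big(D_c^2-L_{\min}^2/2\big)\ge D_c^2/4\ge L_{\min}^2/4.$$
In particular, $o$ is at distance at least $L_{\min}/2$ from every mean.

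Let $a'<b'$ be another exposed pair, where by symmetry we may assume $L_{a'b'}\le L$. The parallelogram law gives
$$2|o_{a'b'}-o|^2=\Gamma_{a'}+\Gamma_{b'}+\tfrac12(L^2-L_{a'b'}^2)\ge L_{\min}^2/4.$$
So the distances between exposed midpoints also tend to infinity.

*Other components vanish at an exposed midpoint.* For $c\notin\{a,b\}$,
$$\rho_c(x)\le\frac{C\phi_c(x)}{\sqrt{\phi_a(x)\phi_b(x)}}=C\exp\big((x-o)^\top(\mu_c-o)-\Gamma_c/2\big).$$
The component of $\mu_c-o$ orthogonal to $\mathbf e$ has length at most $D_c$. The component along $\mathbf e$ has length at most $D_c+L/2$. At $x=X_{ab}$, the exponent is therefore at most
$$|Z|D_c+|t|(D_c/L+1/2)-D_c^2/8\to-\infty.$$
The law of $(t,Z)$ does not depend on $\nu$, so bounded convergence gives $\mathbb E\,\omega_{ab}\to1$.

Let $h_{\mathbf e}=\mathbb E\,k(Y_{\mathbf e},\cdot)$. It is continuous in $\mathbf e$ and satisfies $\|h_{\mathbf e}\|^2=\kappa$. We have
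$$\|h_{ab}-U_oh_{\mathbf e}\|\le\mathbb E[1-\omega_{ab}]+\mathbb E\big(2-2\psi(t\mathbf e/L)\big)^{1/2}\to0.$$
Together with (8) and (12), this yields
$$m=\sqrt{\frac\pi2}\sum_{a<b\text{ exposed}}\theta_{ab}\,\mathbf e_{ab}\,U_{o_{ab}}h_{\mathbf e_{ab}}+o(\sqrt{\mathcal E}).\tag{13}$$
By (11) and the isolation of the midpoints, the cross terms in $\|m\|^2$ are $o(\mathcal E)$. By (12), the diagonal terms sum to $(\pi\kappa/2+o(1))\mathcal E$. This proves (i). Part (iii) follows from Lemma A.3, since $\sigma$ is bounded.

### D.2 Limiting Distribution and Power

By (7), $\mathbb E\|\bar\xi-\xi^0\|^2\le\mathbb E|\delta^0|^2\to0$. Recall that $\xi^0=U_{\mu_A}\xi_\gamma(Z)$, and that exposed midpoints are far from all means. Then (11), (13) and dominated convergence give $\mathbb E\langle m,\xi^0\rangle^2=o(\mathcal E)$. Consequently,
$$\mathbb E\langle m,\bar\xi\rangle^2\le2\mathbb D\,\mathbb E\|\bar\xi-\xi^0\|^2+2\,\mathbb E\langle m,\xi^0\rangle^2=o(\mathcal E).$$
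When $n\mathcal E\to\tau<\infty$, the linear term in (5) therefore tends to zero in $L^2$.

We next identify the limit of $W_\nu$ in Lemma A.4. Let $(\Xi,\Xi^0)$ be centred and jointly Gaussian, with the covariance of $(\bar\xi,\xi^0)$. Their second moments are bounded and $\mathbb E\|\Xi-\Xi^0\|^2\to0$, so $\|\Xi\|^2-\|\Xi^0\|^2\to0$ in $L^1$.

The element $\Xi^0$ has the law of $\sum_a\sqrt{v_a}\,U_{\mu_a}\Xi^{(a)}$, where the $\Xi^{(a)}$ are i.i.d. $\mathcal N(0,\Sigma_0)$. By (11), the cross terms in the squared norm of this sum tend to zero almost surely. Hence $W_\nu\to_dW_{\bar v}$.

Lemma A.4 applies, because $K$ is bounded and $\mathbb D\to0$. Let $G$ be the distribution function of $W_{\bar v}$. With (5) and part (i), we conclude that
$$T\to_dW_{\bar v}+\pi\kappa\tau/2,\qquad\hat G(T)\to_dG(W_{\bar v}+\pi\kappa\tau/2).$$

The variable $W_{\bar v}$ is bounded below, and is the sum of a positive multiple of a $\chi_1^2$ variable and an independent remainder. Its law thus has no atoms, and its support is a half-line. So $G$ is strictly increasing wherever $0<G<1$, and it equals $1-\alpha$ only at $t_\alpha$. The limit of $\hat G(T)$ therefore has no atom at $1-\alpha$. This gives the stated limiting power, which exceeds $\alpha$ exactly when $\tau>0$. ∎

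## E Proof of Theorem 5.1 and Remark 5.2

**Part (i).** By Lemma A.6, for large $\nu$ we have $K\le CR(k_\nu)=o(n)$ and $n\mathbb D/\sigma\le Cn\mathcal E$. For radial kernels, the second bound improves to $Cn\mathcal E/\sqrt d$. Under either hypothesis, $n\mathbb D/\sigma\to0$.

By (5), $(T-V(\bar\xi))/\sigma\to0$ in probability. By Lemma A.4, every subsequence has a further subsequence along which $T/\sigma\to_dG$ and $\hat G(T)-G(T/\sigma)\to0$ in probability, for some continuous $G$. Thus $\hat G(T)$ converges to the uniform law on $[0,1]$, and the power tends to $\alpha$.

**Part (ii).** For this kernel, $\beta=1$, $\sum_jc_j=d+1$ and
$$\kappa=(1+2/d)^{-(d-1)/2}\ge e^{-1}.$$
Lemma A.2(c) at $s=0$ gives $\kappa=\|h_{\mathbf e}\|^2\le\sqrt{2\pi}\,c_*$. So $\sigma_0^2\ge dc_*^2\ge d/C$, and $R(k)=O(d)$.

For $M=2$ we have $\rho_1+\rho_2=1$. With $s=t/L_{12}$, formula (8) becomes
$$\mathbb D=\frac{\pi\kappa}2\,\mathcal E\ \mathbb E\exp\Big(-\frac{s^2+s'^2}2-\frac{(s-s')^2}{2d}\Big).$$
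The expectation tends to $1$ uniformly in $d$, so $\mathbb D\ge\mathcal E/C$ for large $\nu$.

Using $|k|\le1$, $\mathbb E(Z^\top Z')^2=d$ and (7), we also have
$$\sigma^{1/2}\le\|Zk(X,\cdot)\|_\star+\|\delta^0k(X,\cdot)\|_\star+\|\nabla_xk(X,\cdot)\|_\star\le d^{1/4}+C+1.$$
Thus $n\mathbb D/\sigma\ge n\mathcal E/(C\sqrt d)\to\infty$, and Lemma A.3 applies.

**Remark 5.2.** Let $\beta>0$ be the constant of the unscaled $\psi$. At bandwidth $h$, we have $\sum_jc_j=d+\beta/h^2$. As $h\to0$,
$$h^2u_\gamma(x,x+hz)\to-\sum_\ell\partial_\ell^2\psi(z),$$
and this limit is non-zero near $z=0$. Substituting $x'=x+hz$ in $\sigma_0^2=\mathbb Eu_\gamma^2$ and applying Fatou's lemma gives $\sigma_0^2\ge h^{d-4}/C$ for all $h$ below some $h_0$. For $h\ge h_0$, (4) gives $\sigma_0^2\ge\mathbb E\psi((Z-Z')/h)^2\ge1/C$. Together these bounds give $R\le C\max(1,h^{-d})$. ∎

## F Proof of Proposition 5.3

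Write $\psi_\lambda(z)=\mathbb E\,e^{-S|z|^2/\lambda}$, where $S=1$ for the RBF kernel and $S\sim\mathrm{Gamma}(1/2,1)$ for the IMQ kernel. Then
$$\lambda\,\partial_\lambda\psi_\lambda=\frac d2\psi_\lambda-\tilde\psi_\lambda,\qquad\tilde\psi_\lambda(z)=\mathbb E\Big[\Big(\frac d2-\frac{S|z|^2}\lambda\Big)e^{-S|z|^2/\lambda}\Big].$$
The last integrand is a positive multiple of minus the Laplacian of a Gaussian function, so $\tilde\psi_\lambda$ is positive semi-definite.

Both $\psi_\lambda$ and $\tilde\psi_\lambda$ are smooth, and their values and second derivatives at $0$ are bounded for $\lambda$ near $\lambda_0$. Lemmas A.5 and A.6(c) therefore give $\mathbb D\le C\mathcal E$ and $\sigma\le C$ for both kernels, uniformly in such $\lambda$.

The statistics $T_\lambda$ and $T^*_\lambda$ are linear in the kernel. By (5) and (6),
$$\mathbb E|\partial_\lambda T_\lambda|+\mathbb E|\partial_\lambda T_\lambda^*|\le C(1+n\mathcal E).$$
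Integrating in $\lambda$, we obtain for small $\varepsilon>0$ that
$$\mathbb E\sup_{|\lambda-\lambda_0|\le\varepsilon}\big(|T_\lambda-T_{\lambda_0}|+|T_\lambda^*-T_{\lambda_0}^*|\big)\le C\varepsilon(1+n\mathcal E).$$
Replacing $\lambda_0$ by $\hat\lambda$ thus changes $T$ and $T^*$ by $o_P(1+n\mathcal E)$.

If $n\mathcal E$ is bounded, this preserves the limit of $T$ and the conditional limit of $T^*$, which proves (ii). If $n\mathcal E\to\infty$, we still have $T/(n\mathcal E)\to\pi\kappa/2$ and $T^*/(n\mathcal E)\to0$ in probability. Part (iii) then follows as in Lemma A.3. ∎
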